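# Subexponentially Many Nonlinear Projections Uncover Every Strong Cluster

Claude

*Autonomous unpublished manuscript*

Cowen and Priebe call a set of observations strongly $(k,\epsilon)$-clusterable if, with probability at least $\epsilon$, the distance to $k$ of its own points, chosen at random, sets it apart from the other data. They recover such a set without class labels from $O(\delta^{-k}/\epsilon)$ projections, where $\delta$ is its share of the data. We ask how many projections are necessary. For fixed $\epsilon$ and $\delta$ the answer is $\exp(\Theta(k/\ln k))$, and we find the constant in the exponent. For $\epsilon$ exponentially small in $k$ we find the answer up to a polynomial factor, and locate the threshold at which uniform sampling becomes optimal. The same formulas give the largest number of such clusters of a given size in one data set. An explicit sampler attains the bounds for every symmetric dissimilarity, and the worst case already occurs on the line.

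THE PROBLEM. Let $X$ be a collection of $n$ observations in $\Re^d$. A subset $D\subset X$ defines the *approximate distance clustering* (ADC) map
$$f_D(x)=\min_{y\in D}\|x-y\|$$
of Cowen and Priebe [1]. A subset $D$ of a cluster $C$ is a *witness* for $C$ if $f_D$ places all of $C$ strictly to the left of $X\setminus C$. Suppose that $|C|\ge\delta n$ and that a fraction $\epsilon$ of the $k$-subsets of $C$ are witnesses. If we can sample from $C$, about $1/\epsilon$ maps will reveal it. Without labels, the algorithm of [1] waits for all $k$ points to fall in $C$ by chance, and so examines about $\delta^{-k}/\epsilon$ maps. Is the factor $\delta^{-k}$ the true price of having no labels?

The fact that $k$ random points determine $C$ does not by itself allow anything better. Each of the $2^k-1$ hyperplanes of $\mathbb F_2^k$ contains half of the space and is spanned, with probability above $1/2$, by $k$ of its points chosen at random. ADC maps turn out to behave differently. Put
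$$h(\delta)=\ln\frac1\delta+\frac{1-\delta}{\delta}\ln\frac1{1-\delta}.$$
We show that for fixed $\epsilon$ and $\delta$, and $n\ge k^2/\delta$,
$$\exp\Big((h(\delta)+o(1))\,\frac{k}{\ln k}\Big)$$
maps are sufficient and, in the worst case, necessary. For a cluster containing half of the data, $2^k$ is thus replaced by $4^{(1+o(1))k/\ln k}$. An exponential saving persists as $\epsilon$ decreases, until $\epsilon$ reaches $(2/e)^k$. From there on, the bound of [1] is optimal up to a polynomial factor. Theorem 2 gives the whole curve for every $\delta$.

*Earlier work.* ADC maps were developed further for classification [2] and led to the class cover problem [3]; both use labels. We know of no earlier improvement to the unlabeled bound under the hypothesis of [1]. Measuring a clustering assumption by the length of the list of candidates it forces is due to Balcan, Blum, and Vempala [4]. Balcan et al. [5] count a different kind of self-determined cluster by sampling. Their lower bound, like ours, uses unions of small groups.

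Our upper bound follows the plan that Karger and Stein [6] used for minimum cuts: if a random procedure returns each object with high enough probability, then there are few objects. The procedure is built on the pivot partition of Ailon, Charikar, and Newman [7]. Its analysis is an inequality for domination in graphs in which disjoint cliques are extremal. The nearest result of this kind that we know is that of Cutler and Radcliffe [8], who proved that disjoint cliques maximize the domination polynomial among regular graphs.

## OVERVIEW OF THE METHOD

We change only the way in which $D$ is drawn. There are three stages: (1) take a small subsample and join its points when they lie within a guessed radius, (2) cut the resulting graph into cells at random, and (3) sample cell by cell, skipping whole cells more often than independent sampling would. The aim is to make one lucky guess per cell instead of one per point.

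*The pivot partition.* Let $V$ be a finite set with a symmetric relation, "neighbor," under which every point is its own neighbor. Write $\Gamma(A)$ for the set of points having a neighbor in $A$.

DEFINITION. Put $U_1=V$. While $U_i$ is nonempty, choose a *pivot* $x_i$ uniformly from $U_i$, form the *cell* $R_i=\Gamma(\{x_i\})\cap U_i$, and put $U_{i+1}=U_i\setminus R_i$.

A cell may straddle the boundary of the cluster we want. The following double count will show that the resulting errors cancel on average.

LEMMA 1. *For every $B\subset V$, we have $\mathrm E\sum_{i:\,x_i\in B}|R_i|=|B|$.*

*Proof.* Condition on a nonempty $U_i$. By symmetry, $|R_i|\,\mathbf 1\{x_i\in B\}$ and $|R_i\cap B|$ have the same mean, namely the number of pairs of neighbors in $(U_i\cap B)\times U_i$, divided by $|U_i|$. Now sum over $i$. ∎

*The biased sample.* Fix $\nu>0$ and $0<c<1$. A *plain sample* of a set contains each of its points independently with probability $1-e^{-\nu}$. Write $a_i=\nu|R_i|$, so that a plain sample of $R_i$ is empty with probability $e^{-a_i}$.

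DEFINITION. To draw the *biased sample* $D$ of $V$, form a pivot partition, start with $D=\emptyset$, and visit the cells in order. Step $i$ is *open* if $x_i$ has no neighbor in the current $D$.

- If the step is not open, add to $D$ a plain sample of $R_i$.
- If it is open, add nothing with probability $e^{-ca_i}$. Otherwise add a plain sample of $R_i$ conditioned to be nonempty.

With $c=1$ this would be a plain sample of $V$.

## MEASURES OF COST

Observations at the same location count as different points, and clusters are proper subsets of $X$. The first definition is from [1].

DEFINITION. A set $D\subset C$ is a *witness* for $C$ if $\max_C f_D<\min_{X\setminus C}f_D$, and a *clusterability witness* if $2\max_C f_D<\min_{X\setminus C}f_D$. The set $C$ is *strongly $(k,\epsilon)$-separable* if at least a fraction $\epsilon$ of its $k$-subsets are witnesses. It is *strongly $(k,\epsilon)$-clusterable* if the same holds for clusterability witnesses.

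DEFINITION. Fix $0<\delta<1$, and consider all data sets with $n\ge k^2/\delta$ points.

Let $N(k,\epsilon,\delta)$ be the largest number of strongly $(k,\epsilon)$-separable sets of a common size $m\ge\delta n$ in one data set.

Let $L(k,\epsilon,\delta)$ be the least $L$ for which a randomized procedure, given the unlabeled data, can list at most $L$ subsets with the following guarantee: for each strongly $(k,\epsilon)$-separable $C$ with $|C|\ge\delta n$, the list contains a witness for $C$ with probability at least $1/2$.

Define $N^*$ and $L^*$ in the same way with clusterable sets and clusterability witnesses.

A set $D$ is a witness for at most one set of size $m$, the $m$ points on which $f_D$ is smallest. Taking expectations gives
$$N^*\le N\le 2L,\qquad N^*\le 2L^*.\tag{1}$$
Since $m\ge k^2$, we have $\binom mk/\binom nk\ge\delta^k/2$. The uniform sampling of [1] therefore gives
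$$L,\ L^*\le\lceil 2\delta^{-k}/\epsilon\rceil.\tag{2}$$

All four quantities are governed by the coupon collector's problem. Let $\gamma(k,b)$ be the probability that $k$ independent uniform draws from $b$ coupons include every coupon. For $0<p<1$ put
$$\rho(p)=\frac{p}{-\ln(1-p)},\qquad \theta(p)=h(p)\rho(p)+\ln p=1-p+(1-\rho(p))\ln p .$$
We have $\rho'<0$, because $1/\rho(p)=\sum_{j\ge0}p^j/(j+1)$. Differentiation gives
$$h'(p)=p^{-2}\ln(1-p)<0,\qquad \theta'(p)=h(p)\rho'(p).\tag{3}$$
Both $\rho$ and $\theta$ decrease from $1$ to $0$.

LEMMA 2. *Let $1\le b<k$, let $p$ solve $\rho(p)=b/k$, and let $\lambda=\mathrm{Prob}[\mathrm{Poisson}(pk)=k]$. Then*
$$1-be^{-k/b}\le\gamma(k,b)\le e\sqrt k\,\exp(-be^{-k/b}),\tag{4}$$
$$\frac{p^b}{ek}\le\lambda\,\gamma(k,b)\le p^b,\tag{5}$$
*and, uniformly in $b$,*
$$\ln\gamma(k,b)=-k\theta(p)+O(\ln k).\tag{6}$$

*Proof.* The argument is standard. Take $b$ independent Poisson variables of mean $u$, and compute in two ways the probability that all are positive and their sum is $k$. This gives
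$$\mathrm{Prob}[\mathrm{Poisson}(ub)=k]\;\gamma(k,b)=(1-e^{-u})^b\,\mathrm{Prob}[S=k],$$
where $S$ is a sum of $b$ independent Poisson variables of mean $u$, each conditioned to be positive. The choice $u=k/b$, with $k!\le e\sqrt k(k/e)^k$, yields the upper bound in (4). The lower bound is the union bound.

Now take $u=-\ln(1-p)$. Then $ub=pk$ and $\mathrm ES=k$, so for (5) it is enough to show that $\mathrm{Prob}[S=k]\ge1/(ek)$. The mass function $\phi$ of $S$ is log-concave, being a convolution of log-concave mass functions. Jensen's inequality, applied to the linear interpolation of $\ln\phi$, gives $\ln\phi(k)\ge\mathrm E\ln\phi(S)$. Among laws on the positive integers with mean $k$, the geometric law has the largest entropy, which is at most $1+\ln k$. Thus $\phi(k)\ge1/(ek)$.

Finally, (6) follows from (5) and Stirling's estimate $\ln\lambda=k(1-p+\ln p)+O(\ln k)$. ∎

## THE ALGORITHM

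The algorithm has an integer parameter $b$ with $1\le b<\rho(\delta)k$. Let $p\in(\delta,1)$ solve $\rho(p)=b/k$, and put
$$c=\frac{\ln(1-\delta)}{\ln(1-p)},\qquad \nu=\frac pk,\qquad K=\lceil k^2/\delta\rceil .$$
One *trial* runs as follows.

1. Choose $j$ uniformly from $\{1,\dots,K\}$, and let $V$ be a uniformly random $j$-subset of $X$.
2. Let $r$ be the distance between two independent uniform points of $V$. Call two points of $V$ neighbors if their distance is at most $r$.
3. Draw the biased sample $D$ of $V$, and return it if $|D|=k$.

A trial evaluates $O(K^2)$ distances, however large $n$ is. Its analysis needs two lemmas. Write $\ell(u)=-\ln(1-e^{-u})$.

LEMMA 3. *For $0<c<1$ and $a>0$ there are $s>1$ and $\beta>0$ such that*
$$\ell(cu)\le s\,\ell(u)+\beta u\qquad\text{for all }u>0,\tag{7}$$
*with equality at $u=a$.*

*Proof.* Let $\eta(u)=\ell(u)-u\ell'(u)$. Since $\eta'(u)=-u\ell''(u)$ and $\eta$ vanishes at infinity,
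$$\eta(u)=\int_u^\infty\frac{v\,dv}{4\sinh^2(v/2)},\qquad \eta(cu)=\int_u^\infty\frac{c^2v\,dv}{4\sinh^2(cv/2)}.$$
The function $\sinh(v/2)/\sinh(cv/2)$ is strictly increasing, because $y\coth y$ is. So the ratio of the second integrand to the first is strictly increasing, and hence so is $\eta(cu)/\eta(u)$.

Put $s=\eta(ca)/\eta(a)>1$ and $F(u)=(\ell(cu)-s\ell(u))/u$. Then
$$F'(u)=\frac{s\eta(u)-\eta(cu)}{u^2}.$$
Thus $F$ increases on $(0,a]$ and decreases strictly to $0$ on $[a,\infty)$. Take $\beta=F(a)$. ∎

The next lemma is the main step. It compares the biased sample, which does not know a target set $T$, with a sample drawn from inside $T$. It holds for every neighbor relation and every $\nu>0$ and $0<c<1$.

LEMMA 4. *Suppose that $s\ge1$ and $\beta\ge0$ satisfy* (7). *Let $T\subset V$, and let $\mathcal A$ be a family of sets $A$ with $\Gamma(A)=T$. Let $w$ be the probability that a plain sample of $T$ belongs to $\mathcal A$. Then the biased sample $D$ of $V$ satisfies*
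$$\mathrm{Prob}[D\in\mathcal A]\ \ge\ w^s\exp\big(-\beta\nu|T|-c\nu|V\setminus T|\big).$$

*Proof.* We may assume $w>0$. Put $z=\nu|V\setminus T|$, and let $P$ be the law of a plain sample of $V$. The members of $\mathcal A$ are subsets of $T$, so $P(\mathcal A)=we^{-z}$.

Fix the sequence of pivots, and put $Z=\sum_{i:\,x_i\notin T}a_i$. Let $Q$ be the conditional law of $D$. Let $Q_T$ be the law of an informed version of the sampler: at an open step it adds nothing if $x_i\notin T$, and adds a plain sample of $R_i$ conditioned to be nonempty if $x_i\in T$.

Consider a run whose outcome is $A\in\mathcal A$. The set $A$ determines which steps are open.

- If $x_i\notin T$, then $x_i$ has no neighbor in $A$. So step $i$ is open and $A\cap R_i=\emptyset$.
- If $x_i\in T$, then $x_i$ has a neighbor in $A$, and all its neighbors lie in $R_1\cup\dots\cup R_i$. So $A\cap R_i\ne\emptyset$ whenever step $i$ is open.

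Let $J(A)$ be the set of open steps with $x_i\in T$, and put $\Lambda(A)=\sum_{i\in J(A)}\ell(a_i)$. The three laws make the same draw at a step that is not open. Multiplying the ratios at the open steps gives
$$\ln\frac{Q_T(A)}{P(A)}=Z+\Lambda(A)\tag{8}$$
and
$$\begin{aligned}\ln\frac{Q(A)}{P(A)}&=(1-c)Z+\sum_{i\in J(A)}\big(\ell(a_i)-\ell(ca_i)\big)\\&\ge(1-c)Z-(s-1)\Lambda(A)-\beta(\nu|V|-Z).\end{aligned}\tag{9}$$
The inequality uses (7) and $\sum_{i\in J(A)}a_i\le\nu|V|-Z$.

Let $\bar\Lambda$ be the mean of $\Lambda(A)$ under $P(\,\cdot\mid\mathcal A)$. Under this law, the mean of $Q_T(A)/P(A)$ is $Q_T(\mathcal A)/P(\mathcal A)\le e^z/w$. Jensen's inequality and (8) give
$$\bar\Lambda\le z-Z-\ln w .$$
In the same way, Jensen's inequality and (9) give
$$\begin{aligned}\ln Q(\mathcal A)&\ge\ln w-z+(1-c)Z-(s-1)\bar\Lambda-\beta(\nu|V|-Z)\\&\ge s\ln w+s(Z-z)-cZ-\beta(\nu|V|-Z).\end{aligned}$$
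The last expression is affine in $Z$, and $\mathrm EZ=z$ by Lemma 1. Averaging over the pivots, we obtain
$$\ln\mathrm{Prob}[D\in\mathcal A]\ge\mathrm E\ln Q(\mathcal A)\ge s\ln w-cz-\beta\nu|T|.\qquad∎$$

The lemma is sharp. Let $V$ be a disjoint union of cliques of size $a/\nu$, where $a$ is a point of equality in (7). Then equality holds when $T$ is a union of these cliques and $\mathcal A$ contains every $A$ with $\Gamma(A)=T$.

THEOREM 1. *Let $1\le b<\rho(\delta)k$ and $\epsilon\ge6k^5\gamma(k,b)$. Let $n\ge k^2/\delta$ and $|C|\ge\delta n$. Let $\mathcal W$ be any family of $k$-point witnesses for $C$ that contains at least a fraction $\epsilon$ of the $k$-subsets of $C$. Then a trial returns a member of $\mathcal W$ with probability at least*
$$\frac{e^{-h(\delta)b}}{6K^4}.$$
*Consequently $L$ and $L^*$ are at most $\lceil6K^4e^{h(\delta)b}\rceil$.*

*Proof.* We follow the three steps of the trial.

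*The subsample.* Realize $V$ as the first $j$ points in a random ordering of $X$. Let $T$ consist of the first $k^2$ points of $C$ in this ordering, and let $\tau$ be the position of the last of them. Then $T$ is a uniform $k^2$-subset of $C$, independent of $(\tau,j)$, and
$$\mathrm E\tau=\frac{k^2(n+1)}{|C|+1}\le K.$$
Markov's inequality gives $\mathrm{Prob}[\tau\le K]\ge1/(K+1)$. So $j=\tau$ with probability at least $1/(2K^2)$, and we condition on this event. Now $V\cap C=T$ and $|V|\le K$. Put $a=-\ln(1-p)$, so that $ab=pk$. Then
$$\nu|T|=ab,\qquad c\nu|V\setminus T|\le cab\,\frac{1-\delta}{\delta}+1.\tag{10}$$
Let $\epsilon_T$ be the fraction of the $k$-subsets of $T$ that lie in $\mathcal W$. Since $T$ is still uniform, $\mathrm E\epsilon_T\ge\epsilon$.

*The radius.* Fix $V$. For $A\subset T$ in $\mathcal W$, the number $\max_Tf_A$ is one of the at most $k^4$ distances between points of $T$. Let $r_0$ be its most frequent value, and let $\mathcal A$ be the family of those $A$ for which it equals $r_0$. The trial picks $r=r_0$ with probability at least $1/K^2$. In that case $\Gamma(A)=T$ for every $A\in\mathcal A$, because $f_A\le r_0$ on $T$ and $f_A>\max_Cf_A\ge r_0$ on $V\setminus T$.

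*The sample.* With $\lambda$ as in Lemma 2, a plain sample of $T$ has exactly $k$ points with probability
$$\binom{k^2}{k}(e^\nu-1)^ke^{-\nu k^2}\ge\frac12\,\frac{(pk)^k}{k!}\,e^{-pk}=\frac\lambda2 .$$
Given its size, the sample is uniform. By (5) and the hypothesis on $\epsilon$, it lies in $\mathcal A$ with probability
$$w\ge\frac{\lambda\,\epsilon_T}{2k^4}\ge\frac{p^b\,\epsilon_T}{2ek^5\gamma(k,b)}\ge p^b\,\frac{\epsilon_T}{\epsilon}.$$
Take $s$ and $\beta$ from Lemma 3 for our $c$ and $a$. We have $p=e^{-\ell(a)}$ and $e^{-ca}=1-\delta$, so the equality in (7) reads $p^se^{-\beta a}=\delta$. Lemma 4 and (10) now give
$$\mathrm{Prob}[D\in\mathcal A]\ge\Big(\frac{\epsilon_T}{\epsilon}\Big)^s\,\delta^b\,(1-\delta)^{b(1-\delta)/\delta}\,e^{-1}=\Big(\frac{\epsilon_T}{\epsilon}\Big)^se^{-h(\delta)b-1}.$$
Since $s>1$, the mean of $(\epsilon_T/\epsilon)^s$ is at least $1$. Multiplying by $1/(2K^2)$ and $1/K^2$ proves the first assertion.

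For the second, repeat the trial independently. Take $\mathcal W$ to be the family of all $k$-point witnesses, or of all $k$-point clusterability witnesses. ∎

## EXAMPLES

*Equal groups.* Place the same large number of observations at each of the points $1,\dots,M$ of the line, where $M=\lfloor b/\delta\rfloor>b$. Let $C$ be the union of any $b$ of these groups. Then $|C|\ge\delta n$, and every subset of $C$ that meets all $b$ groups is a clusterability witness.

A uniform $k$-subset of $C$ can be obtained by making $k$ draws with replacement and then adding random new points to make up for repetitions. Hence $C$ is strongly $(k,\gamma(k,b))$-clusterable. For fixed $\delta$, Stirling's formula gives
$$\ln N^*(k,\epsilon,\delta)\ge\ln\binom Mb\ge h(\delta)b-O(\ln k)\qquad\text{whenever }0<\epsilon\le\gamma(k,b).\tag{11}$$

*One shattered group.* Now split the last group into $q$ equal small groups, placed at $M,\dots,M+q-1$. Let $C$ consist of $b$ large groups and one small group.

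In $k$ draws from $C$, the first falls in the small group with probability $1/(bq+1)$. The others all fall in large groups with probability $(1+1/(bq))^{-(k-1)}\ge e^{-k/b}$. Given this, they meet every large group with probability $\gamma(k-1,b)$. Therefore
$$N^*(k,\epsilon,\delta)\ge q\binom{M-1}{b}\qquad\text{whenever }\epsilon\le\frac{e^{-k/b}\,\gamma(k-1,b)}{2bq}.\tag{12}$$

By Theorem 1, no data set in any dimension is essentially worse than these two.

THEOREM 2. *Fix $0<\delta<1$ and let $k\to\infty$. The following hold for $L=L(k,\epsilon,\delta)$, and equally for $L^*$, $N$, and $N^*$.*

(a) *If $\epsilon\in(0,1)$ is fixed, then*
$$\ln L=h(\delta)\,\frac{k}{\ln k}\Big(1+O\Big(\frac{\ln\ln k}{\ln k}\Big)\Big).$$

(b) *If $\epsilon=e^{-tk}$ with fixed $0<t<\theta(\delta)$, and $p$ solves $\theta(p)=t$, then*
$$\ln L=h(\delta)\rho(p)\,k+O(\ln k).$$
*Here $h(\delta)\rho(p)<t+\ln(1/\delta)$, so $L$ is exponentially smaller than $\delta^{-k}/\epsilon$.*

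(c) *If $\epsilon=e^{-tk}$ with fixed $t\ge\theta(\delta)$, then*
$$\ln L=\ln(\delta^{-k}/\epsilon)+O(\ln k).$$

*Proof.* By (1), it suffices to bound $N^*$ from below and $L,L^*$ from above.

(a) For $b=\lfloor k/\ln k\rfloor$, inequality (4) gives $\gamma(k,b)\ge1-1/\ln k$, so (11) applies for large $k$. For $b=\lceil k/(\ln k-3\ln\ln k)\rceil$ we have $be^{-k/b}\ge(\ln k)^2$. Then (4) gives $6k^5\gamma(k,b)\to0$, and Theorem 1 applies.

(b) By (3), $\theta$ is a smooth function of $\rho$ with positive derivative. Put $b_\pm=\lfloor\rho(p)k\pm\kappa\ln k\rfloor$. If the constant $\kappa$ is large enough, (6) shows that for large $k$,
$$6k^5\gamma(k,b_+)\le\epsilon\le\gamma(k,b_-).$$
Also $b_+<\rho(\delta)k$, because $p>\delta$. Apply Theorem 1 with $b_+$ and (11) with $b_-$.

For the strict inequality, note that $\theta(p)+\ln(1/\delta)-h(\delta)\rho(p)$ vanishes at $p=\delta$. By (3), its derivative is $(h(p)-h(\delta))\rho'(p)$, which is positive for $p>\delta$.

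(c) The upper bound is (2). If $t=\theta(\delta)$, the lower bound in (b) remains valid with $p=\delta$, and $h(\delta)\rho(\delta)=t+\ln(1/\delta)$.

If $t>\theta(\delta)$, take $b=\lfloor\rho(\delta)k\rfloor$ and the largest integer $q$ allowed in (12). By (6), $\ln q=(t-\theta(\delta))k+O(\ln k)$. Hence
$$\ln N^*\ge\big(t-\theta(\delta)+h(\delta)\rho(\delta)\big)k-O(\ln k)=\big(t+\ln(1/\delta)\big)k-O(\ln k).\qquad∎$$

For $\delta=1/2$ we have $h=\ln4$ and $\theta=1-\ln2$, which give the values quoted at the outset.

The upper bounds are constructive. Count a distance evaluation as one step, as in [1], so that computing and sorting one map takes time $O(nk+n\log n)$. For fixed $\epsilon$ and $\delta$, and $\alpha\ge1$, repeated trials then produce a map revealing $C$, with probability at least $1-2^{-\alpha}$, in time
$$\alpha\,e^{(h(\delta)+o(1))k/\ln k}\,(nk+n\log n).$$

## MULTIPLE CLUSTERS

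Call a partition of $X$ into $C_1,\dots,C_g$ *strong* if its parts have equal size and each is strongly $(k,\epsilon)$-separable. As in [1], witnesses $D_1,\dots,D_{g-1}$ for the first $g-1$ parts give a map $(f_{D_1},\dots,f_{D_{g-1}})$ under which all $g$ parts are linearly separable. Removing one cluster at a time by uniform sampling finds such witnesses within about $(g!)^k\epsilon^{1-g}$ attempts.

THEOREM 3. *Fix $g\ge2$ and $0<\epsilon<1$, and let $n\ge gk^2$.*

(a) *The sets $D_1,\dots,D_{g-1}$ can be drawn without labels so that, for every strong partition, they are witnesses for its first $g-1$ parts with probability at least $g^{-(g+o(1))k/\ln k}$.*

(b) *The largest number of strong partitions of one data set is $g^{(g+o(1))k/\ln k}$.*

*Proof.* For $i=g,g-1,\dots,2$, run one trial on the remaining data with $\delta=1/i$ and $b=\lceil k/(\ln k-3\ln\ln k)\rceil$. Then delete the $n/g$ points nearest to the set returned.

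If the earlier trials succeeded, exactly $i$ parts remain. A witness for the next part in $X$ is still a witness in the remaining data, so Theorem 1 applies to the family of such witnesses. The trial therefore succeeds with probability at least $\exp(-(h(1/i)+o(1))k/\ln k)$. Since
$$h(1/i)=i\ln i-(i-1)\ln(i-1),$$
these constants sum to $g\ln g$, proving (a).

An outcome determines at most one partition, which gives the upper bound in (b). For the lower bound, take $gb$ equal groups on the line with $b=\lfloor k/\ln k\rfloor$. By (4), for large $k$ every division into $g$ parts of $b$ groups each is strong. There are $(gb)!/(g!\,b!^g)=g^{(g+o(1))k/\ln k}$ such divisions. ∎

## DISCUSSION

Above the threshold in Theorem 2, the cost of missing labels is exponential in the number of coupons that $k$ draws can collect with probability $\epsilon$. Each coupon costs a factor $e^{h(\delta)}$. The sampler need not know $\epsilon$, since choosing $b$ at random loses at most a factor $k$.

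Steele's question, recorded in [1], asks for a notion of clustering that does not depend on the norm. Which sets are strongly separable does depend on the norm, but the worst-case exponents found here do not. The upper bounds use only that the distance is symmetric, nonnegative, and zero on the diagonal, while the lower bounds use only a line. The factor $2$ that distinguishes clusterable from separable sets does not affect the exponents either.

The results are asymptotic in $k$. Our polynomial factors are large, and we claim no gain at the scale of the PET example of [1], where $k=5$ and $n=26$. Some lower bound on $n$ is needed: among $k/\delta$ distinct points every $k$-subset is its own witness, so there are exponentially many strong clusters. Also, our lower bounds concern the recovery of a prescribed cluster, which is the guarantee given in [1]. Finding just one cluster may be easier.

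We do not know whether the factor $6k^5$ in the hypothesis of Theorem 1 can be removed when $n$ is much larger than $k$. If it can, then equal groups are extremal up to a polynomial factor for fixed $\epsilon$ as well.

## REFERENCES

1. L. J. Cowen and C. E. Priebe, Randomized nonlinear projections uncover high-dimensional structure, *Adv. in Appl. Math.* **19** (1997), 319–331.
2. A. H. Cannon, L. J. Cowen, and C. E. Priebe, Approximate distance classification, *Computing Science and Statistics* **30** (1998).
3. A. H. Cannon and L. J. Cowen, Approximation algorithms for the class cover problem, *Ann. Math. Artif. Intell.* **40** (2004), 215–223.
4. M.-F. Balcan, A. Blum, and S. Vempala, A discriminative framework for clustering via similarity functions, *in* "Proc. 40th ACM Symposium on Theory of Computing," 2008.
5. M.-F. Balcan, C. Borgs, M. Braverman, J. Chayes, and S.-H. Teng, Finding endogenously formed communities, *in* "Proc. 24th ACM–SIAM Symposium on Discrete Algorithms," 2013; arXiv:1201.4899.
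6. D. R. Karger and C. Stein, A new approach to the minimum cut problem, *J. ACM* **43** (1996), 601–640.
7. N. Ailon, M. Charikar, and A. Newman, Aggregating inconsistent information: Ranking and clustering, *J. ACM* **55** (2008), Article 23.
8. J. Cutler and A. J. Radcliffe, Counting dominating sets and related structures in graphs, *Discrete Math.* **339** (2016); arXiv:1503.00998.
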